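# Base-Stock Policies without Concave Revenue: Many Products with Reference Price Effects

Claude

*Autonomous unpublished manuscript*

We study a firm that prices and replenishes any number of substitutable products over a finite horizon, with additive demand noise, backlogging, a salvage option and prices no lower than cost. Expected demands and reference price updates may be any concave functions with the natural monotonicity properties. This admits nonlinear loss aversion and customer segments with different memories. Revenue need not be concave, even after an additive transformation. We prove that the profit-to-go is nevertheless jointly concave in the inventory levels and the *squares* of shifted reference prices, and that a state-dependent base-stock policy is optimal. The key condition is that demand be positive when past and present prices lie between an explicit pivot price and the unit cost. The pivot is sharp: with any higher one, both conclusions fail in a single-product model with time-varying linear demand.

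## 1. Introduction

Structural results in joint pricing and inventory control usually rest on concavity. If one-period revenue is concave, concavity passes backward through the dynamic program and makes a base-stock policy optimal (Federgruen and Heching 1999). Work on substitutable products takes the same route (Zhu and Thonemann 2009, Ceryan et al. 2013). The route is blocked when customers judge prices against a *reference price* formed from the past, because revenue then contains the product of the price and the reference price. Pricing under such effects has been studied at length without inventory (Kopalle et al. 1996, Popescu and Wu 2007, Nasiry and Popescu 2011, Agrawal and Tang 2024).

Less is known with stochastic demand and inventory. Güler et al. (2014, 2015) obtain order-up-to policies for one item under concavity conditions on revenue. The closest work, and our starting point, is Chen et al. (2016). They treat one product with piecewise linear demand and exponentially smoothed memory, and they restore concavity by subtracting a quadratic in the reference price from the profit-to-go. This succeeds when the sensitivities to losses and to gains are close enough. They leave the multi-product problem open and suggest extending their transformation to it. However, a single added function has to suit every pattern of gains and losses at once, and such a function may not exist even for one product. Does the base-stock structure depend on making revenue concave, or does it follow from properties of demand itself?

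We show that it follows from three properties of demand: concavity, substitutability across products and over time, and positivity at prices somewhat below cost. Under these properties, any number of products and reference prices is allowed. We need no concavity of revenue, no symmetry of cross-price effects and no bound on the length of memory. We also find exactly how far below cost demand must stay positive for this class of models.

The proof has two steps. First, at any fixed vector of unit costs, the pricing problem is concave in squared prices, measured from an origin that moves with the costs. Second, the resulting uniqueness of optimal prices closes the duality gap between pricing and inventory. Squaring is a known device for quadratic programs whose cross terms have one sign (Zhang 2000, Kim and Kojima 2003), and the link between unique optimizers and minimax equalities is also known (see Ricceri 2017). Bensoussan et al. (2019) preserve concavity of price-optimized profit by other means, for one product without memory. What is new here is a form of concavity that survives the stochastic recursion for general concave demand and memory, together with its sharp range of validity.

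Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The appendix contains the proofs.

## 2. The Model

A firm sells $n$ products over $T$ periods. Inequalities, squares, square roots and maxima of vectors are componentwise, and "increasing" and "decreasing" are meant weakly. In period $t$ the firm observes inventory levels $x\in\mathbb R^n$ and reference prices $r\in\mathbb R^m$, and chooses prices $p\in[\underline p,\overline p]$. Demand is $d_t(p,r)+\varepsilon_t$, where the vectors $\varepsilon_t$ have mean zero and are independent over time. The next reference prices are $g_t(p,r)$.

**Assumption 1.** *Every component of $d_t$ and $g_t$ is a finite concave function on $\mathbb R^{n+m}$. The demand $d_{t,i}$ is decreasing in $p_i$ and increasing in all its other arguments. The function $g_t$ is increasing.*

In Chen et al. (2016), $n=m=1$ and

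$$d(p,r)=B-Ap+\min\{\eta^+(r-p),\,\eta^-(r-p)\},\qquad g(p,r)=(1-\alpha)p+\alpha r, \tag{1}$$

with $A>0$, $0\le\eta^+\le\eta^-$ and $0\le\alpha<1$. Assumption 1 also covers concave nonlinear responses, asymmetric cross-price effects, and sums over segments that have their own reference prices. A reference price may be a weighted average of past prices of one product or of a category. It may also follow the peak-end rule, which averages the lowest and the latest price. The assumption excludes gain seeking, complements and logit demand.

Reference prices lie in an open set $\mathcal R=\{r:r>\underline r\}$ such that $g_t(\underline p,r)\in\mathcal R$ and $d_t(\underline p,r)\ge0$ for all $r\in\mathcal R$. In (1), one takes $\underline r$ slightly below $\underline p$. The feasible prices form the nonempty compact set

$$P_t(r)=\{p\in[\underline p,\overline p]: d_t(p,r)\ge0\}.$$

Before demand occurs, the firm moves its inventory to any $y\in\mathbb R^n$ by buying at unit costs $c_t$ or salvaging at unit values $s_t$. This costs $C_t(y-x)$, where $C_t(e)=c_t\cdot e^+-s_t\cdot(-e)^+$. We assume that, for fixed vectors $s$ and $c$,

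$$s\le s_t\le c_t\le c\le\underline p\quad(1\le t\le T+1),\qquad s<c.$$

Unmet demand is backlogged. Ending inventory $I$ incurs a finite convex cost $h_t(I)$, with $\mathbb Eh_t(I-\varepsilon_t)$ finite. The discount factor is $\gamma\in[0,1]$. To rule out unbounded speculation, we require

$$h_t(I)+C_t(I)-\gamma C_{t+1}(I)\to\infty\quad\text{as }\|I\|\to\infty. \tag{2}$$

The profit-to-go satisfies $v_{T+1}(x,r)=-C_{T+1}(-x)$ and

$$v_t(x,r)=\max_{y\in\mathbb R^n,\ p\in P_t(r)}\ p\cdot d_t(p,r)-C_t(y-x)+W_t\big(y-d_t(p,r),\,g_t(p,r)\big), \tag{3}$$

where $W_t(I,q)=\mathbb E[\gamma v_{t+1}(I-\varepsilon_t,q)-h_t(I-\varepsilon_t)]$.

Define the *pivot price* of product $i$ by

$$a_i=c_i-\frac{(c_i-s_i)^2}{c_i+\underline p_i-2s_i}.$$

It satisfies

$$\tfrac12(s_i+c_i)\le a_i<c_i,\qquad (a_i-s_i)^2=(c_i-a_i)(\underline p_i-a_i). \tag{4}$$

**Assumption 2.** *There is $r^0\le\underline r$ such that, for all $t$, $g_t(a,r^0)\ge r^0$ and $d_t(p,r^0)>0$ for every $p\in[a,c]$.*

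For the memory rules above, $r^0$ is the reference vector of customers who have always seen the prices $a$. The assumption says that such customers would still buy at cost. By monotonicity, its demand part amounts to one inequality per product and period, $d_{t,i}((c_i,a_{-i}),r^0)>0$. In model (1) it reads

$$\eta^-(c-s)^2<(B-Ac)(c+\underline p-2s), \tag{5}$$

which involves neither $\eta^+$ nor $\alpha$.

## 3. Main Results

Assumptions 1 and 2 are in force unless stated otherwise. Call a function $f(x,r)$ on $\mathbb R^k\times\mathcal R$ *square-concave* if it is jointly concave in $x$ and $R=(r-r^0)^2$. This property takes the place of joint concavity in our induction.

We first consider pricing at fixed unit costs $\kappa$, with weights $\beta$ on the next reference prices. Dropping the index $t$, let

$$L_{\kappa,\beta}(p,r)=(p-\kappa)\cdot d(p,r)+\beta\cdot\big(g(p,r)-r^0\big)^2 .$$

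**Proposition 1 (Concavity at Fixed Costs).** *Let $\kappa\in[s,c]$ and $o=\max\{\kappa,a\}$. In the variables $u=(p-o)^2$ and $R=(r-r^0)^2$, the set $\{(p,r):r\in\mathcal R,\ p\in P(r)\}$ is convex. On this set, each component of $(g-r^0)^2$ is concave, and so is $(p-\kappa)\cdot d-\epsilon\sum_i\sqrt{u_i}$ for some $\epsilon>0$. Hence, for $\beta\ge0$, the function $L_{\kappa,\beta}(\cdot,r)$ has a unique maximizer on $P(r)$, and its maximum value is concave in $R$.*

The reason is that the troublesome terms in revenue are products of two nonnegative quantities. Such a product is the geometric mean of their squares, so it is concave in the squares.

Proposition 1 does not turn (3) into a concave program. The marginal cost of a sale varies with the decisions, and the right origin $o$ varies with it. The next result shows that a common change of variables is not needed. In it, $F$ is the value of the supply system in state $x$ when expected sales are $z$ and the next reference prices are $q$.

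**Proposition 2 (Preservation of Square-Concavity).** *Let $F(x,z,q)$ be finite on $\mathbb R^k\times\mathbb R^n\times\mathcal R$, jointly concave in $(x,z,(q-r^0)^2)$, and increasing in $q$. Suppose that $F+s\cdot z$ is decreasing in $z$ and $F+c\cdot z$ is increasing in $z$. Then*

$$v(x,r)=\max_{p\in P(r)}\ p\cdot d(p,r)+F\big(x,d(p,r),g(p,r)\big)$$

*is square-concave and increasing in $r$. The maximizer is unique. It also maximizes $L_{\kappa,\beta}(\cdot,r)$ for some $\kappa\in[s,c]$ and $\beta\ge0$, where $-\kappa$ is a supergradient of $F$ in $z$ at the optimum.*

Applying Proposition 2 in each period gives our main result.

**Theorem 1 (Concavity of Profit-to-Go).** *For every $t$, the maximum in (3) is attained, and $v_t$ is square-concave and increasing in $r$. In particular, $v_t$ is jointly concave in the inventory levels. The optimal price vector $p_t(x,r)$ is unique and continuous in $x$. It maximizes $L_{\kappa,\beta}(\cdot,r)$ for some $\beta\ge0$ and $\kappa\in[s_t,c_t]$, with $\kappa_i=c_{t,i}$ if product $i$ is ordered and $\kappa_i=s_{t,i}$ if it is salvaged.*

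Thus one shadow cost per product and one weight per reference price reduce the pricing decision to a concave program. Let $y_t(x,r)$ be the lexicographically smallest optimal inventory decision.

**Theorem 2 (Optimality of Base-Stock Policy).** *For each $t$ and $i$ there are levels $-\infty\le S_{t,i}\le\overline S_{t,i}\le\infty$, which depend on $(x_{-i},r)$ but not on $x_i$, such that*

$$y_{t,i}(x,r)=\min\{\max\{x_i,S_{t,i}\},\overline S_{t,i}\}.$$

*The vectors $y_t$ and $p_t$ do not vary with $x_i$ on $x_i\le S_{t,i}$, or on $x_i\ge\overline S_{t,i}$. If all products are ordered in some state $(x,r)$, up to the vector $S$, then in every state $(x',r)$ with $x'\le S$ the firm orders up to $S$ and charges the same list prices.*

The pivot enters the proof through a single determinant inequality, so it might seem to be an artifact of the method. It is in fact exact for all values of $s$, $c$ and $\underline p$.

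**Theorem 3 (Sharpness of the Pivot Price).** *Take any scalars $s<c\le\underline p$ and any $a'\in(a,c)$. There is a deterministic single-product instance, with $g_t(p,r)=p$ and time-varying linear demand, that satisfies all the assumptions with $a'$ in place of $a$ and has the following properties at some $r$. The function $v_1(\cdot,r)$ is not concave. Moreover, no optimal decision orders at some inventory level, while every optimal decision orders at a higher one. Hence no base-stock policy is optimal.*

The salvage option serves to bound the marginal value of stock from below, and a bounded holding cost rate does the same. Consider the original setting of Chen et al. (2016). Demand and memory follow (1), demand is nonnegative on $[\underline p,\overline p]^2$ with $c\le\underline p<\overline p$, and nothing is salvaged before the end of the horizon. The unit cost is $c$ and the terminal value is $cx$. The inventory cost $h^0$ is such that $h(I)=h^0(I)+(1-\gamma)cI$ is convex and tends to infinity with $|I|$.

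**Corollary 1 (No Salvage Option).** *In this setting, suppose the slope of $h$ is at most $\bar h$, and let $H=\bar h\sum_{k=0}^{T-1}\gamma^k$. A base-stock policy is optimal for every $\alpha\in[0,1)$ and $\eta^+\in[0,\eta^-]$, provided that*

$$\eta^-H^2<(B-Ac)(\underline p-c+2H).$$

The condition of Chen et al. limits $\eta^--\eta^+$ and places no bound on holding costs. For their model, therefore, neither result contains the other.

Our results do cover cases in which no function of the reference price can make revenue concave. In (1), take $\alpha=\eta^+=0$, $\gamma=A=1$, $B=20$, $\eta^-=5$, $s=0$, $c=4$ and $[\underline p,\overline p]=[8,9]$. Then (5) holds. Starting from $r=9$, consider the three prices $(p_1,p_2,8)$ with $8<p_1<p_2<9$. Their total revenue net of purchase cost has Hessian

$$\begin{bmatrix}-2&5\\5&-12\end{bmatrix}$$

in $(p_1,p_2)$, which is indefinite. Added terms $\lambda_{t+1}(r_{t+1})-\lambda_t(r_t)$ sum to a constant along these paths. So no functions $\lambda_t$, quadratic or otherwise, make all three one-period revenues concave.

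Finally, Proposition 1 shows that with stationary demand and memory, price cycles cannot raise average gross profit $(p-c)\cdot d$.

**Corollary 2 (Constant Prices Dominate Cycles).** *Let $d$ and $g$ be time independent, and let $(p_t,r_t)_{t=1}^N$ be a feasible path with $r_{N+1}=r_1$. Define*

$$\tilde p=c+\Big(\tfrac1N\textstyle\sum_t(p_t-c)^2\Big)^{1/2},\qquad \tilde r=r^0+\Big(\tfrac1N\textstyle\sum_t(r_t-r^0)^2\Big)^{1/2}.$$

*Charging $\tilde p$ forever from $\tilde r$ is feasible. In every period it earns at least the average gross profit of the cycle, and strictly more unless the $p_t$ are all equal.*

## 4. Concluding Remarks

For concave substitutable demand, base-stock policies do not require concave revenue. Within our model it is enough that demand stay positive at prices between the pivot and the cost, and no higher pivot suffices in general.

Proposition 2 asks only that the supply system have a square-concave value, increasing in the reference prices, and marginal costs in a known range. It therefore applies beyond (3). Suppose, for example, that demand for product $i$ is $\xi_{t,i}d_{t,i}+\varepsilon_{t,i}$ with $\mathbb E\xi_{t,i}=1$ and noise independent over time. Suppose also that the slopes of each $h_t$ in coordinate $i$ lie in an interval of length $\Lambda_i$. At a fixed expected ending inventory, one more unit of expected sales adds the mean-zero amount $1-\xi_{t,i}$ to the ending inventory. This changes the expected value by at most

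$$\Delta_i=\tfrac12(\Lambda_i+c_i-s_i)\max_t\mathbb E|\xi_{t,i}-1|.$$

Square-concavity, uniqueness of prices and Theorem 2 then hold with the same proofs, provided the assumptions hold with $s-\Delta$ and $c+\Delta$ in place of $s$ and $c$.

We make no claim that prices fall as inventory rises above the base-stock levels. Our monotonicity assumption also excludes models in which a higher reference price for one product lowers the demand for another. Theorem 3 establishes sharpness for the whole class, and weaker conditions may suffice for stationary models.

## Appendix: Proofs

### Proof of Proposition 1

Since $p\ge c\ge o$ and $r>r^0$, we have $p=o+\sqrt u$ and $r=r^0+\sqrt R$. Write $\chi=(u,R)$. We use the following fact.

**(F)** If $w=b_0+\sum_jb_j\sqrt{\chi_j}$ with all coefficients nonnegative, then $w^2$ is concave in $\chi$.

Indeed, $w^2$ is a nonnegative combination of $1$, $\chi_j$, $\sqrt{\chi_j}$ and $\sqrt{\chi_j\chi_k}$. Recall also that a finite concave function is the minimum of its supporting affine functions, and that these inherit its monotonicity.

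*Memory.* Let $\ell$ support $g_j$. Its slopes are nonnegative, and $\ell(o,r^0)\ge g_j(o,r^0)\ge g_j(a,r^0)\ge r_j^0$. So $\ell-r^0_j$ has the form in (F). Hence $(g_j-r_j^0)^2=\min_\ell(\ell-r_j^0)^2$ is concave.

*Feasible set.* Let $2\epsilon=\min_i\min_{p\in[a,c]}d_i(p,r^0)>0$. An affine function supporting $d_i$ can be written as

$$\ell=b-\theta e+w,\qquad e=\sqrt{u_i},$$

where $\theta\ge0$ and $w$ is a nonnegative combination of the square roots of the other coordinates of $\chi$. Evaluating $\ell\ge d_i$ at $p=(c_i,o_{-i})$ and $r=r^0$ gives

$$b-\theta(c_i-o_i)\ge2\epsilon. \tag{6}$$

In particular $b>0$, so $\ell\ge0$ is equivalent to $\theta^2u_i\le(b+w)^2$. By (F), this constraint is convex. The feasible set is the intersection of all these constraints with a product of intervals, so it is convex.

*Profit.* Put $\mu=o_i-\kappa_i\ge0$, so that $p_i-\kappa_i=e+\mu\ge0$. Then $(p_i-\kappa_i)d_i-\epsilon e$ is the minimum over $\ell$ of

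$$\phi=(e+\mu)(b-\theta e+w)-\epsilon e.$$

It suffices to show that each $\phi$ is concave on the feasible set. If $\mu=0$, then $\phi=(b-\epsilon)\sqrt{u_i}-\theta u_i+\sqrt{u_i}\,w$, which is concave term by term.

If $\mu>0$, then $o_i=a_i$, $\mu\le a_i-s_i$ and $e\ge\underline p_i-a_i>0$. By (4),

$$\mu\le e,\qquad \mu^2\le(c_i-a_i)e. \tag{7}$$

Regard $\phi$ as a function of $U=e^2$ and $\Omega=w^2$ on the convex set

$$D=\{U\ge(\underline p_i-a_i)^2,\ \ \Omega\ge0,\ \ \theta^2U\le(b+\sqrt\Omega)^2\}.$$

For $\Omega>0$,

$$\phi_{UU}=-\frac{b-\epsilon-\theta\mu+w}{4e^3},\qquad \phi_{U\Omega}=\frac1{4ew},\qquad \phi_{\Omega\Omega}=-\frac{e+\mu}{4w^3}<0.$$

The determinant of the Hessian, multiplied by $16e^3w^3$, is

$$(b-\epsilon-\theta\mu+w)(e+\mu)-ew=(be-\theta\mu^2)+\mu\ell-\epsilon(e+\mu).$$

By (6) and (7), $be-\theta\mu^2\ge2\epsilon e\ge\epsilon(e+\mu)$. Also $\ell\ge0$ on $D$. The determinant is therefore nonnegative, and $\phi$ is concave on $D$, by continuity also where $\Omega=0$.

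The function $\phi$ is increasing in $\Omega$, the set $D$ is closed under increases of $\Omega$, and $w^2$ is concave in $\chi$ by (F). Hence $\phi$ is concave in $\chi$ on the feasible set. Summing over $i$ proves the claim about profit.

It follows that $L_{\kappa,\beta}$ is concave in $(u,R)$ and strictly concave in $u$. Its maximizer is thus unique, and maximizing over $u$ preserves concavity in $R$. □

### Proof of Proposition 2

As $r$ increases, so do $d$, $g$ and the set $P(r)$. Since $p\ge c$, the function $p\cdot z+F$ is increasing in $(z,q)$. Thus $v$ is increasing in $r$.

Let $\hat F(x,z,Q)=F(x,z,r^0+\sqrt Q)$, a finite concave function on an open convex set. Fix $(x,r)$, and write $J(p)$ for the objective. As $p$ ranges over $P(r)$, the points $(x,d(p,r),(g(p,r)-r^0)^2)$ form a compact subset of the domain of $\hat F$. Write the affine functions that support $\hat F$ at these points as

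$$(x',z,Q)\mapsto \nu+\lambda\cdot x'-\kappa\cdot z+\beta\cdot Q.$$

Their coefficient vectors $\sigma=(\nu,\lambda,\kappa,\beta)$ form a bounded set. Let $\Sigma$ be its closed convex hull. Every $\sigma\in\Sigma$ defines an affine majorant of $\hat F$ and has $\kappa\in[s,c]$ and $\beta\ge0$. Moreover, for $p\in P(r)$,

$$J(p)=\min_{\sigma\in\Sigma}f(p,\sigma),\qquad f(p,\sigma)=\nu+\lambda\cdot x+L_{\kappa,\beta}(p,r).$$

By Proposition 1, $f(\cdot,\sigma)$ has a unique maximizer $p(\sigma)$, which is continuous in $\sigma$ by Berge's maximum theorem. Let $\sigma^*$ minimize $\max_pf(p,\sigma)$ over $\Sigma$, and put $p^*=p(\sigma^*)$. For $\sigma\in\Sigma$ and $\tau\in(0,1]$, set $\sigma_\tau=(1-\tau)\sigma^*+\tau\sigma$ and $p_\tau=p(\sigma_\tau)$. Then

$$f(p_\tau,\sigma_\tau)\ge f(p^*,\sigma^*)\ge f(p_\tau,\sigma^*).$$

Since $f$ is affine in its second argument, $f(p_\tau,\sigma)\ge f(p_\tau,\sigma^*)$. Letting $\tau\downarrow0$ gives $f(p^*,\sigma)\ge f(p^*,\sigma^*)$. Therefore, for all $p\in P(r)$,

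$$J(p^*)=f(p^*,\sigma^*)\ge f(p,\sigma^*)\ge J(p), \tag{8}$$

and the first inequality is strict if $p\ne p^*$. So $p^*$ is the unique optimum. The equality in (8) says that $\sigma^*$ supports $\hat F$ at the optimal point, which gives the supergradient claim.

Because $\sigma^*$ defines a majorant on the whole domain, every state $(x',r')$ satisfies

$$v(x',r')\le \nu^*+\lambda^*\cdot x'+\max_{p\in P(r')}L_{\kappa^*,\beta^*}(p,r').$$

The right side is square-concave by Proposition 1, and equality holds at $(x,r)$ by (8). As $(x,r)$ was arbitrary, $v$ is a pointwise minimum of square-concave functions, and so it is square-concave. □

### Proof of Theorem 1

The function $v_{T+1}$ is concave and independent of $r$. Suppose that $v_{t+1}$ is finite, square-concave and increasing in $r$. Subadditivity of $C_{t+1}$ gives

$$v_{t+1}(x',q)\le v_{t+1}(x,q)+C_{t+1}(x'-x).$$

Hence $v_{t+1}$ is Lipschitz in $x$, and $W_t$ is finite, square-concave and increasing in $q$. Define

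$$F(x,z,q)=\max_{I\in\mathbb R^n}\{W_t(I,q)-C_t(I+z-x)\}. \tag{9}$$

By Jensen's inequality and subadditivity, the maximand is at most

$$\gamma v_{t+1}(0,q)+C_t(x-z)-\big[h_t(I)+C_t(I)-\gamma C_{t+1}(I)\big].$$

By (2), the maximizers in (9) form a nonempty compact set, which is convex by concavity.

Partial maximization preserves concavity, so $F$ is concave in $(x,z,(q-r^0)^2)$. It is increasing in $q$, and its slopes in $z$ lie in $[-c_t,-s_t]$. With $y=I+d_t(p,r)$, problem (3) is the problem of Proposition 2. This completes the induction and gives uniqueness of the price and the pair $(\kappa,\beta)$, with $\kappa\in[s_t,c_t]$. Continuity in $x$ follows from Berge's theorem.

If product $i$ is ordered, lowering $z_i$ by a small $\tau>0$ with $I$ fixed raises the maximand in (9) by $c_{t,i}\tau$. The supergradient inequality then gives $\kappa_i\ge c_{t,i}$. The salvage case is symmetric. □

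### Proof of Theorem 2

Fix $t$ and $r$, and omit them from $v_t$ and $y_t$. Let $Y(x)$ be the set of optimal inventory decisions. Since the optimal price is unique, $Y(x)$ is a translate of the set of maximizers in (9). It is therefore compact and convex.

Suppose that $y=y(x)$ has $y_i>x_i$. Write $x^\tau$ for $x$ with its $i$th coordinate replaced by $\tau$. For $\tau\le y_i$, using the decision that is optimal at $x$ in state $x^\tau$ shows that

$$v(x^\tau)-c_{t,i}\tau\ge v(x)-c_{t,i}x_i .$$

The left side is concave in $\tau$ by Theorem 1. On $(-\infty,y_i]$ it attains its minimum at the interior point $x_i$, so it is constant there. Thus the same $y$ and the same price are optimal at $x^\tau$.

We check that $y$ is also the selected decision at $x^\tau$. Otherwise, by convexity, $Y(x^\tau)$ contains a lexicographically smaller point $y'$ so close to $y$ that $y'_i>x_i$. For this point,

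$$C_t(y'-x)\le C_t(y'-x^\tau)+c_{t,i}(\tau-x_i).$$

In state $x$ it therefore earns at least $v(x^\tau)-c_{t,i}(\tau-x_i)=v(x)$. So $y'\in Y(x)$, contradicting the choice of $y$.

We have shown that if product $i$ is ordered up to $y_i$, then the whole decision is unchanged for all $x_i\le y_i$. For fixed $x_{-i}$, any two levels at which product $i$ is ordered thus lead to the same decision. The set of these levels is therefore empty or an interval $(-\infty,S_{t,i})$ with common target $S_{t,i}$. If it is empty, put $S_{t,i}=-\infty$.

Symmetrically, the levels at which product $i$ is salvaged form an interval $(\overline S_{t,i},\infty)$ with common target $\overline S_{t,i}$, where $\overline S_{t,i}=\infty$ if there are none. The two intervals are disjoint, which gives the formula. The last assertion follows by changing one coordinate at a time. □

### Proof of Theorem 3

*Step 1: Demand.* Fix $b\in(a,a')$. For $\kappa\in(s,b)$ and a small $\delta>0$, let $p^*=\underline p+\delta$, $\overline p=\underline p+2\delta$ and $\underline r=\underline p-\delta$. The initial reference price is $p^*$. Put

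$$M=p^*-\kappa,\qquad K=p^*-b,\qquad N=p^*-c,$$

$$\rho=\frac{N+4\delta}{K},\qquad \omega=1-\frac{4\delta}{M},\qquad \zeta=\frac MK.$$

Let $d_t(p,r)=\eta_t(r-b)-\theta_t(p-c)$, where

$$\theta_t=(\omega/\rho)^t,\quad \eta_t=\rho\theta_t\quad(t<T),\qquad \eta_T=\frac{\omega M\theta_{T-1}}{N},\qquad \theta_T=\frac{K\eta_T}{2N}.$$

Take $\delta$ small enough that $\rho<1$, $\rho<\omega\zeta^2$ and $\underline r\ge a'$. Then $4\delta<K$ and all coefficients are positive. With $r^0=a'$ we have $d_t(p,r^0)\ge\eta_t(a'-b)>0$ for $p\le c$. So Assumptions 1 and 2 hold with $a'$ in place of $a$.

Write a price path as $p_t=p^*+w_t$, with $w\in[-\delta,\delta]^T$ and $w_0=0$. Then

$$d_t=\theta_t(4\delta+\rho w_{t-1}-w_t)\quad(t<T),\qquad d_T=\theta_T\Big(N+\frac{2N}{K}w_{T-1}-w_T\Big).$$

These formulas give $d_t(\underline p,r)\ge0$ for $r>\underline r$. Since $N\ge\delta$, they also show that every $w$ whose entries share one sign is feasible.

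*Step 2: Two best price paths.* Charge unit cost $\kappa$ before period $T$ and $c$ in period $T$. The resulting profit is

$$\Pi(w)=\sum_{t<T}(M+w_t)d_t+(N+w_T)d_T.$$

The choice of coefficients makes its linear terms vanish, so

$$\Pi(w)=\Pi(0)+Q(w),\qquad Q(w)=\sum_{t=1}^T(\eta_tw_{t-1}w_t-\theta_tw_t^2).$$

Evaluate $Q$ at $w_t=\zeta^t$ for $1\le t<T$ and $w_T=(N/K)w_{T-1}$. Summing a geometric series gives

$$\lim_{T\to\infty}\frac{Q(w)}{\theta_{T-1}w_{T-1}^2}=\frac{\omega\zeta}2-\frac{1-\rho/\zeta}{1-\rho/(\omega\zeta^2)}.$$

The right side is continuous in $(\kappa,\delta)$ at $(s,0)$, where it equals

$$\frac{\zeta\,[(b-s)^2-(c-b)(\underline p-b)]}{2K^2(\zeta^2-\rho)}.$$

This is positive by (4), because $a<b<c$. We can therefore fix $\kappa$, $\delta$ and then $T\ge3$ so that $Q$ takes a positive value. By homogeneity, its maximum over the cube $[-\delta,\delta]^T$ is positive.

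Let $w$ be any maximizer over the cube. Since all $\eta_t>0$, the vector $|w|$ is also a maximizer. It has no zero entry, because otherwise some zero entry is adjacent to a positive one, and raising it slightly increases $Q$. The equality $Q(w)=Q(|w|)$ then forces all entries of $w$ to share one sign. So $w$ and $-w$ are both feasible maximizers.

Total demand before period $T$ is

$$Z(w)=Z(0)-(1-\omega)\sum_{t=1}^{T-2}\theta_tw_t-\theta_{T-1}w_{T-1}.$$

Hence no maximizer has $Z(w)=Z(0)$, and there are two maximizers with totals $Z_-<Z(0)<Z_+$. Write $\Pi^*$ for the maximum of $\Pi$ over the cube.

*Step 3: Inventory.* Let $\gamma=1$, $s_t=s$ for all $t$, and $c_t=c$ for $t\ge2$. Let $c_1=\kappa+\epsilon$, where $0<\epsilon\le\epsilon_0=\min\{c-\kappa,\kappa-s\}$. With $\overline Z$ the maximum of $Z$ over the cube, set

$$h_t(I)=2(c-s)\operatorname{dist}(I,[0,\overline Z])\quad(t\le T-2),\qquad h_{T-1}(I)=h_T(I)=2(c-s)|I|.$$

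Then (2) holds.

Consider a plan with prices $w$ that moves inventory from $x$ to $y$ in period 1 and ends period $T-1$ with inventory $I$. Write $C=C_2$. By subadditivity and the identity $C(I)+C(-I)=(c-s)|I|$, its costs after the first trade are at least

$$C(Z(w)-y+I)+h_{T-1}(I)+C(d_T-I)\ge C(Z(w)-y)+c\,d_T.$$

Its total profit minus $\kappa x$ is therefore at most

$$\Pi(w)-\epsilon(y-x)^+-\epsilon_0(x-y)^+-\epsilon_0|Z(w)-y|. \tag{10}$$

If $y=Z(w)\ge x$, the bound is attained by making no further trade except buying $d_T$ in period $T$.

It follows that $v_1(x,p^*)-\kappa x=\Pi^*$ at $x=Z_\pm$, and that any positive order at $x=Z_-$ is strictly suboptimal. At $x=Z(0)$, the triangle inequality bounds (10) by

$$\max_w\{\Pi(w)-\epsilon|Z(w)-Z(0)|\}<\Pi^*.$$

So $v_1(\cdot,p^*)$ is not concave.

For plans that place no order at $x=Z(0)$, the same bound holds with $\epsilon_0$ in place of $\epsilon$. That bound is below $\Pi^*$ and does not depend on $\epsilon$. Ordering up to $Z_+$ yields $\Pi^*-\epsilon(Z_+-Z(0))$, which is larger when $\epsilon$ is small. Every optimal decision then orders at $Z(0)>Z_-$. □

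### Proof of Corollary 1

Introduce artificial salvage values by $s_{T+1}=c$ and $c-s_t=\gamma(c-s_{t+1})+\bar h+\epsilon$, with $\epsilon>0$ small. Put $s=s_1$, $c_t=c$ and $h_t=h^0$. The expression in (2) is at least $h(I)$, so (2) holds.

Since $B-A\underline p>B-A\overline p\ge0$, we may choose $\underline r\in[a,\underline p)$ with $d(\underline p,\underline r)\ge0$. As $\epsilon\downarrow0$, we have $c-s\to H$. Thus (5) holds for small $\epsilon$, and Assumption 2 holds with $r^0=a$.

The slope of $W_t$ in $I$ is at least $\gamma s_{t+1}-\bar h+(1-\gamma)c=s_t+\epsilon$, so salvaging is never optimal. For reference prices in $[\underline p,\overline p]$, the constraint $d\ge0$ is redundant. The policy of Theorem 2 is therefore feasible and optimal in the original problem, and it is a base-stock policy. □

### Proof of Corollary 2

Apply Proposition 1 with $\kappa=c$. In the variables $(u,R)$, the point $(\tilde p,\tilde r)$ is the average of the points $(p_t,r_t)$. It is therefore feasible, and its gross profit is at least the average over the cycle. The inequality is strict unless all $p_t$ agree. Moreover,

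$$\big(g(\tilde p,\tilde r)-r^0\big)^2\ge\tfrac1N\textstyle\sum_t(r_{t+1}-r^0)^2=(\tilde r-r^0)^2,$$

so $g(\tilde p,\tilde r)\ge\tilde r$. By monotonicity, reference prices stay at or above $\tilde r$ under the constant price $\tilde p$. Demand therefore stays at or above $d(\tilde p,\tilde r)\ge0$, and the claim follows because $\tilde p\ge c$. □
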